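\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ARL}{ARL}
\DeclareMathOperator{\CADD}{CADD}

\title{Sequential Guarantees for Diffusion-Integrated Scores\\
without Renewal Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusion-integrated score CUSUM (DI-SCUSUM) of Adibi, Maleki, Kulkarni,
and Poor comes with two guarantees. At threshold $\tau$, the logarithm of its
average run length is $\theta\tau+O(1)$, where $\theta$ is the pre-change
Cram\'er root, and its delay is linear in $\tau$ with a slope set by a
Kullback--Leibler (KL) divergence. The original false-alarm proof quotes a
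Cram\'er--Lundberg estimate for random-walk excursions. We replace that
estimate, and the renewal theory behind it, by one explicit combination of
four exponentials. Evaluated at the CUSUM statistic, this function gains at
least a fixed amount in expectation at every step before the alarm, and it
never exceeds a constant times $e^{\theta\tau}$. Summing the gains bounds the
average run length at every threshold, with an explicit constant and no
non-arithmetic assumption. We also obtain the KL drifts by differentiating a
single integral, which completes a self-contained proof of both guarantees.
\end{abstract}

\section{Introduction}

In quickest change detection, a monitor must react soon after the law of its
observations changes and should seldom react before. CUSUM \citep{page} does
this by summing increments, reflecting the sum at zero, and stopping at a
threshold $\tau$. For laws known only through samples, \citet{adibi} build the
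increments from Hyv\"arinen scores \citep{hyvarinen} at a random Gaussian
smoothing scale. Their main result on this procedure, DI-SCUSUM, is a pair of
theorems. The first states that the average run length (ARL) to a false alarm
is within constant factors of $e^{\theta\tau}$. The second gives the detection
delay up to an additive constant.

The deepest step is the upper bound on the ARL. The increments may be
unbounded, so the statistic may jump far past $\tau$, and the usual
exponential martingale gives an upper bound only after this overshoot has been
controlled.

\paragraph{Related Work.}
The lower bound $\ARL\geq e^{\theta\tau}$ goes back to \citet{lorden71}; see
\citet{wu} for score-based increments. For the matching upper bound,
\citet{adibi} split the path into regenerative cycles and quote the tail
estimate for the height of one cycle, a result of renewal theory
\citep{iglehart,doney}. Change of measure and renewal theory also underlie the
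classical ARL approximations \citep{siegmund} and the analysis of mismatched
CUSUM \citep{cooper}. The earlier work closest to ours uses martingales and
Wald-type identities \citep{kennedy,khan,meilijson}. In particular,
\citet{meilijson} avoids renewal theory through Skorokhod embedding, but
obtains matching orders only when the conditional excesses of an increment are
uniformly controlled. \citet{baron} describe how the exponential moments of
CUSUM behave below, at, and above the Cram\'er root. On the analytic side, the
link between KL divergence and integrated score differences appears in
\citet{lyu} and \citet{verdu}, and \citet{liyan} differentiate the expected
log-density along a diffusion.

We avoid the overshoot by working with a test function that is bounded above
on the whole line, so that it does not matter where the last jump lands.
Bounding a hitting time by the drift of a perturbed harmonic function is the
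standard Foster--Lyapunov method \citep{menshikov}. What we add is the
particular function, which we have not seen elsewhere.

\paragraph{Contributions.}
This paper gives:
(1) A short proof of the false-alarm theorem from the convexity of the
moment-generating function and a telescoping sum. The resulting bound is
explicit and holds at every threshold.
(2) A derivation of the KL drifts that adapts the calculation of
\citet{liyan} to a ratio of Gaussian mixtures. It uses neither the
score-matching identity nor the relative de Bruijn identity, and it verifies
the required integrability.
For completeness we then deduce the delay theorem. That last step is the
standard coupling and Wald argument, also used by \citet{adibi}, and we claim
no novelty for it.

\section{Methodology}

The model and the detector are those of \citet{adibi}, in lighter notation.
The reference samples are treated as deterministic.

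\subsection{Change Model and Gaussian Smoothing}

Let $\widehat P^0$ and $\widehat Q^0$ be the empirical laws of reference
points $u_1,\dots,u_{N_0}$ and $v_1,\dots,v_{N_1}$ in $\R^d$. The observations
$X_1,X_2,\dots$ are independent, with law $\widehat P^0$ for $n<\nu$ and law
$\widehat Q^0$ for $n\geq\nu$. We write $\Prob_\nu$ and $\E_\nu$ for
probability and expectation, with $\nu=\infty$ meaning that no change occurs.
An alarm time $T$ is judged by its run length and by the delay criterion of
\citet{pollak85}:
\[
\ARL(T)=\E_\infty[T],\qquad
\CADD(T)=\sup_{\nu\geq1}\E_\nu[T-\nu+1\mid T\geq\nu].
\]

For $h>0$, let $\varphi_h(y)=(4\pi h)^{-d/2}e^{-\|y\|^2/(4h)}$ be the heat
kernel, and put
\[
p_h(y)=\frac1{N_0}\sum_{i=1}^{N_0}\varphi_h(y-u_i),\qquad
q_h(y)=\frac1{N_1}\sum_{j=1}^{N_1}\varphi_h(y-v_j).
\]
Like $\varphi_h$, both densities solve $\partial_h\rho=\Delta\rho$. Fix
$\varepsilon>0$, and let $\widehat P^\varepsilon$ and $\widehat Q^\varepsilon$
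be the laws with densities $p_\varepsilon$ and $q_\varepsilon$. These two laws
are assumed to be distinct.

\subsection{The DI-SCUSUM Stopping Rule}

The Hyv\"arinen score of a density $p$ and the score difference at scale $h$
are
\[
S_H(y;p)=\tfrac12\|\nabla\log p(y)\|^2+\Delta\log p(y),\qquad
D_h(y)=S_H(y;p_h)-S_H(y;q_h).
\]
Fix $\lambda>0$ and a positive probability density $f$ on $[0,\infty)$. Let
$t_n\sim f$ and $W_n\sim\mathcal N(0,I_d)$, with all draws and observations
mutually independent. The increments are
\begin{equation}\label{eq:increment}
z_n=\frac{2\lambda}{f(t_n)}\,D_{\varepsilon+t_n}(Y_n),\qquad
Y_n=X_n+\sqrt{2(\varepsilon+t_n)}\,W_n .
\end{equation}
They are independent, and identically distributed within each regime. With
$x^+=\max\{x,0\}$ and a threshold $\tau>0$, the detector is
\begin{equation}\label{eq:cusum}
Z_0=0,\qquad Z_n=(Z_{n-1}+z_n)^+,\qquad T=\inf\{n\geq1:Z_n\geq\tau\}.
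\end{equation}
We also write $S_n=z_1+\dots+z_n$, $S_0=0$, and
$H_\tau=\inf\{n\geq1:S_n\geq\tau\}$.

\subsection{Sequential Guarantees}

The first lemma identifies the mean increments. It holds because the mean
score difference is a derivative with respect to the smoothing scale.

\begin{lemma}[KL drifts]\label{lem:drift}
The increment $z_1$ is integrable in both regimes, and
\[
\E_\infty[z_1]=-\lambda\KL(\widehat P^\varepsilon\|\widehat Q^\varepsilon)<0,
\qquad
\mu_1:=\E_1[z_1]=\lambda\KL(\widehat Q^\varepsilon\|\widehat P^\varepsilon)>0.
\]
\end{lemma}
The calculation is in Appendix~\ref{app:drift}.

Let $M(s)=\E_\infty[e^{sz_1}]$. The \emph{pre-change condition} is that
$M(\theta)=1$ for some $\theta>0$ and that $M$ is finite near $\theta$. This
root is the $\theta_{\lambda,\varepsilon}$ of \citet{adibi}. Choose
$r\in(0,\theta)$ with $M(\theta+2r)<\infty$, and set
\begin{equation}\label{eq:constants}
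\delta=1-M(\theta-r),\qquad
\eta=\frac{M(\theta+r)-1}{M(\theta+2r)-1},\qquad
B=\Bigl(1+\frac2\eta\Bigr)^{1+\theta/r}.
\end{equation}
None of these constants depends on $\tau$. Since $\E_\infty[z_1]\neq0$, the
function $M$ is strictly convex on $[0,\theta+2r]$. From $M(0)=M(\theta)=1$ we
get $M(\theta-r)<1<M(\theta+r)$ and $2M(\theta+r)\leq1+M(\theta+2r)$. Hence
$\delta>0$ and $0<\eta\leq\frac12$.

\begin{lemma}[A test function that is bounded above]\label{lem:test}
Under the pre-change condition, let $\tau>0$ and define
\begin{equation}\label{eq:V}
V(x)=e^{\theta x}\bigl(1-e^{-rx}+w-\eta w^2\bigr),
\qquad\text{where } w=e^{r(x-\tau)}.
\end{equation}
Then:
\begin{enumerate}
\item[(a)] $\E_\infty[V(x+z_1)]\geq V(x)+\delta$ for $0\leq x\leq\tau$;
\item[(b)] $V(0)>0$, and $V(x^+)\geq V(x)$ for all $x\in\R$;
\item[(c)] $V(x)\leq Be^{\theta\tau}$ for all $x\in\R$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:test} checks the three properties.

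By (a) and (b), $V(Z_n)$ gains at least $\delta$ in conditional mean at each
step until the alarm. By (c), its total gain is at most $Be^{\theta\tau}$.
This is the upper bound in the first theorem.

\begin{theorem}[False-alarm scaling]\label{thm:arl}
Under the pre-change condition, for every $\tau>0$,
\begin{equation}\label{eq:arl}
e^{\theta\tau}\leq\ARL(T)\leq\frac B\delta\,e^{\theta\tau}.
\end{equation}
In particular, $\log\ARL(T)=\theta\tau+O(1)$ as $\tau\to\infty$. For a target
$\gamma>1$, the threshold $\tau=\theta^{-1}\log\gamma$ gives
$\gamma\leq\ARL(T)\leq B\gamma/\delta$.
\end{theorem}
Appendix~\ref{app:arl} contains the proof.

The \emph{post-change condition} is that the two constants in the delay bounds
of \citet{adibi} are finite:
\[
C_{\mathrm{os}}=\sup_{\tau>0}\E_1[S_{H_\tau}-\tau]<\infty,\qquad
C_{\min}=\E_1\Bigl[-\inf_{m\geq0}S_m\Bigr]<\infty.
\]
Here $H_\tau$ is $\Prob_1$-almost surely finite, by the strong law of large
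numbers and $\mu_1>0$.

\begin{theorem}[Conditional detection delay]\label{thm:delay}
Under the post-change condition, for every $\tau>0$,
\[
\frac{\tau-C_{\min}}{\mu_1}\leq\CADD(T)=\E_1[T]
\leq\frac{\tau+C_{\mathrm{os}}}{\mu_1}.
\]
In particular,
$\CADD(T)=\tau/\{\lambda\KL(\widehat Q^\varepsilon\|\widehat P^\varepsilon)\}
+O(1)$.
\end{theorem}
Appendix~\ref{app:delay} contains the proof.

All of our hypotheses are among those of \citet{adibi}, so these statements
contain their Theorems~1 and~2 in full. Their non-arithmetic assumption is not
used, and their integrability assumption on the score difference now follows
from Lemma~\ref{lem:drift}. If the threshold is tuned so that
$\log\ARL(T)=\log\gamma+O(1)$, eliminating $\tau$ recovers their tradeoff
\[
\CADD(T)=\frac{\log\gamma}
{\theta\lambda\KL(\widehat Q^\varepsilon\|\widehat P^\varepsilon)}+O(1).
\]

\section{Benefits of the Test Function}

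This section explains the choice of $V$ and compares the argument with the
existing ones. The proofs do not depend on it.

\paragraph{Roles of the Four Exponentials.}
An unreflected step multiplies the mean of $e^{sx}$ by $M(s)$, so the leading
term $e^{\theta x}$ has no drift. Subtracting $e^{(\theta-r)x}$ creates the
drift $\delta$. The term $-\eta w^2e^{\theta x}$ turns $V$ downward beyond the
threshold, which makes large overshoots harmless. Its drift has the wrong
sign, and the term $we^{\theta x}$ pays for this wherever $w\leq1$, that is,
everywhere below the threshold.

\paragraph{Comparison with Earlier Proofs.}
The proof of \citet{adibi} is brief on the page because it cites the excursion
estimate, which carries the difficulty. One can bypass the renewal theorem
with the change-of-measure method in \citet{siegmund}. That route still needs
a decomposition into cycles, a finite mean cycle length, a likelihood-ratio
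identity at a stopping time, a positive escape probability for the tilted
walk, and a uniform overshoot bound such as that of \citet{lorden70}. The
plain exponential martingale suffices if
$\sup_{x>0}\E_\infty[e^{\theta(z_1-x)}\mid z_1\geq x]$ is finite. Finite
exponential moments do not imply this, as any light-tailed law with
arbitrarily long gaps in its positive support shows. Our proof of
Theorem~\ref{thm:arl} needs none of these ingredients. On the other hand,
renewal theory identifies the limit of $e^{-\theta\tau}\ARL(T)$ for
non-arithmetic increments, whereas the constant $B/\delta$ is not sharp. That
limit is not part of the theorem of \citet{adibi}.

\subsection*{AI use statement}
The text and proofs of this paper were produced by an AI system (Claude,
Anthropic). They have not been checked by a proof assistant.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

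\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

\begin{proof}
The heat equation gives
$\partial_h\log p_h=\Delta\log p_h+\|\nabla\log p_h\|^2$, which is to say
$2S_H(\cdot\,;p_h)=(\partial_h+\Delta)\log p_h$. The same holds for $q_h$.
With $\ell_h=\log(q_h/p_h)$, therefore,
\begin{equation}\label{eq:pointwise}
2D_h=-(\partial_h+\Delta)\ell_h .
\end{equation}

\medskip\noindent\textit{Growth.}
Write $L=\log(p_h/\varphi_h)=\log\bigl(N_0^{-1}\sum_ie^{a_i/h}\bigr)$, where
$a_i=\langle u_i,y\rangle/2-\|u_i\|^2/4$. If a bar denotes the average over
$i$ with weights proportional to $e^{a_i/h}$, then
\[
|L|\leq\frac{\max_i|a_i|}{h},\qquad
\nabla L=\frac{\bar u}{2h},\qquad
\partial_hL=-\frac{\bar a}{h^2},\qquad
\Delta L=\frac{\overline{\|u-\bar u\|^2}}{4h^2}.
\]
The function $\ell_h$ is a difference of two expressions of this form. So, for
a constant $K$ depending only on the reference points,
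\begin{equation}\label{eq:growth}
|\ell_h|+\|\nabla\ell_h\|\leq\frac{K(1+\|y\|)}{h},\qquad
|\partial_h\ell_h|+|\Delta\ell_h|\leq\frac{K(1+\|y\|)}{h^2}.
\end{equation}

\medskip\noindent\textit{Integration over scales.}
Let $\rho_h=p_h$ before the change and $\rho_h=q_h$ after it, and put
$F(h)=\int\ell_h\rho_h\,dy$. The bounds \eqref{eq:growth} and the Gaussian
decay of $\rho_h$ and its derivatives, locally uniformly in $h$, allow us to
differentiate under the integral and integrate by parts:
\[
F'(h)=\int\bigl(\rho_h\,\partial_h\ell_h+\ell_h\,\Delta\rho_h\bigr)\,dy
=\int\rho_h\,(\partial_h+\Delta)\ell_h\,dy=-2\int D_h\,\rho_h\,dy .
\]
For $h\geq\varepsilon$ we have $\int(1+\|y\|)\rho_h\,dy=O(\sqrt h)$. By
\eqref{eq:pointwise} and \eqref{eq:growth}, it follows that
$F(h)=O(h^{-1/2})$ and $\int|D_h|\rho_h\,dy=O(h^{-3/2})$.

Given $t_1=t$, the variable $Y_1$ has density $\rho_{\varepsilon+t}$, and
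averaging over $t$ cancels the factor $1/f$ in \eqref{eq:increment}. Thus
$\E|z_1|=2\lambda\int_\varepsilon^\infty\!\int|D_h|\rho_h\,dy\,dh<\infty$, and
\[
\E[z_1]=-\lambda\int_\varepsilon^\infty F'(h)\,dh=\lambda F(\varepsilon).
\]
By definition, $F(\varepsilon)$ is
$-\KL(\widehat P^\varepsilon\|\widehat Q^\varepsilon)$ before the change and
$\KL(\widehat Q^\varepsilon\|\widehat P^\varepsilon)$ after it. Both
divergences are positive because the two laws differ.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

\begin{proof}
(a) The four terms of $V$ are multiples of $e^{sx}$ for
$s=\theta,\ \theta-r,\ \theta+r,\ \theta+2r$, and
$\E_\infty[e^{s(x+z_1)}]=M(s)e^{sx}$. By the choice of $\delta$ and $\eta$ in
\eqref{eq:constants},
\[
\E_\infty[V(x+z_1)]-V(x)
=\delta e^{(\theta-r)x}+\bigl(M(\theta+r)-1\bigr)e^{\theta x}(w-w^2).
\]
For $0\leq x\leq\tau$, the first term is at least $\delta$, and the second is
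nonnegative because $0<w\leq1$.

(b) Let $b(x)$ be the bracket in \eqref{eq:V}. Since $\eta\leq\frac12$, the
map $w\mapsto w-\eta w^2$ is positive and increasing on $(0,1]$. Hence $b$
increases on $(-\infty,0]$ and $V(0)=b(0)>0$. For $x<0$ this gives
$V(x)\leq e^{\theta x}b(0)\leq V(0)$. For $x\geq0$ we have $x^+=x$.

(c) If $w\geq2/\eta$, then $b(x)\leq1+w-2w<0$. If $w<2/\eta$, then
$e^{\theta x}=e^{\theta\tau}w^{\theta/r}$ gives
$V(x)\leq e^{\theta\tau}w^{\theta/r}(1+w)\leq Be^{\theta\tau}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arl}}\label{app:arl}

\begin{proof}
Let $g$ be a measurable function on $[0,\infty)$ with $|g(x)|$ at most a
constant times $e^{(\theta+2r)x}$. Each $g(Z_k)$ is integrable, because
$Z_k\leq z_1^++\dots+z_k^+$. Put
$\mathcal Ag(x)=\E_\infty[g((x+z_1)^+)]-g(x)$. Since $z_{k+1}$ is independent
of $(Z_k,\mathbf 1_{\{T>k\}})$, telescoping gives
\begin{equation}\label{eq:telescope}
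\E_\infty[g(Z_{T\wedge n})]-g(0)
=\sum_{k=0}^{n-1}\E_\infty\bigl[\mathbf 1_{\{T>k\}}\,\mathcal Ag(Z_k)\bigr].
\end{equation}
On the event $\{T>k\}$ we have $0\leq Z_k<\tau$.

\medskip\noindent\textit{Upper bound.}
Take $g=V$. Parts (a) and (b) of Lemma~\ref{lem:test} give
$\mathcal AV\geq\delta$ on $[0,\tau]$. By \eqref{eq:telescope}, $V(0)>0$, and
part (c),
\[
\delta\,\E_\infty[T\wedge n]\leq\E_\infty[V(Z_{T\wedge n})]-V(0)
\leq Be^{\theta\tau}.
\]
Letting $n\to\infty$ proves the upper bound in \eqref{eq:arl}. In particular,
$T$ is almost surely finite.

\medskip\noindent\textit{Lower bound.}
We use a form of the classical martingale argument \citep[cf.][]{pollak87}.
Take $g(x)=e^{\theta x}\mathbf 1_{\{x>0\}}$. Then $g(y^+)\leq e^{\theta y}$
for all $y\in\R$, so $\mathcal Ag(x)\leq e^{\theta x}-g(x)\leq1$ for $x\geq0$.
By \eqref{eq:telescope},
\[
e^{\theta\tau}\,\Prob_\infty(T\leq n)\leq\E_\infty[g(Z_{T\wedge n})]
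\leq\E_\infty[T].
\]
Letting $n\to\infty$ proves the lower bound. The remaining assertions follow
directly from \eqref{eq:arl}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delay}}\label{app:delay}

We use Wald's identity: for i.i.d.\ integrable increments of mean $\mu_1$ and
a stopping time $N$ of finite mean, $S_N$ is integrable and
$\E_1[S_N]=\mu_1\E_1[N]$.

\begin{proof}
Let $T'$ be the number of steps that \eqref{eq:cusum} takes to reach $\tau$
when it starts from zero and reads $z_\nu,z_{\nu+1},\dots$. The recursion is
monotone in its starting point and $Z_{\nu-1}\geq0$, so $T-\nu+1\leq T'$ on
$\{T\geq\nu\}$. Under $\Prob_\nu$, the time $T'$ is independent of this event
and has mean $\E_1[T]$. Each conditional delay is therefore at most $\E_1[T]$,
with equality at $\nu=1$. This shows that $\CADD(T)=\E_1[T]$.

Now work under $\Prob_1$. By induction,
$Z_n=S_n-\min_{0\leq k\leq n}S_k\geq S_n$, so $T\leq H_\tau$. The walk stays
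below $\tau$ before $H_\tau$, so $S_{T\wedge n}\leq S_{H_\tau}$, and
\[
\mu_1\E_1[T\wedge n]=\E_1[S_{T\wedge n}]\leq\E_1[S_{H_\tau}]
\leq\tau+C_{\mathrm{os}}.
\]
Letting $n\to\infty$ gives the upper bound and shows that $\E_1[T]<\infty$.
Finally, $Z_T\geq\tau$ implies $S_T\geq\tau+\inf_{m\geq0}S_m$, whence
$\mu_1\E_1[T]=\E_1[S_T]\geq\tau-C_{\min}$. Lemma~\ref{lem:drift} supplies the
value of $\mu_1$.
\end{proof}

\end{document}
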